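\documentclass[11pt,tightenlines,nofootinbib,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\CC}{\mathbb C}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Solving well-conditioned singular generalized eigenvalue problems\\ on a quantum computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

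\begin{abstract}
A generalized eigenvalue problem $Ax=\lambda Bx$ is singular if $A,B$ are rectangular or $\det(A-\lambda B)$ vanishes identically. Its true eigenvalues are the points where the rank drops. Shao and Liu gave an $\Omega(\sqrt n)$ query bound as evidence that such problems are hard for a quantum computer. We show that their query complexity is governed by conditioning and not by dimension. Let $A,B$ be block-encoded contractions of any shape whose pencil has Jordan blocks of size at most a constant $s$. Let $\kappa$ be the condition number of decoupling the pencil into normalized singular parts and Jordan blocks. We extract the regular part with $\tO(\kappa^{s+2})$ queries. For every $s$ this exponent is optimal when complex eigenvalues are allowed. If the true eigenvalues are semisimple and real or infinite, we perform phase estimation on them to chordal precision $\epsilon$, with constant error in the output state, using $\tO(\kappa/\epsilon+\kappa^5/\nu)$ queries. Here $\nu$ is the overlap of the input with the regular part. The first term is necessary even for regular problems, and the $\sqrt n$ in the earlier lower bound is exactly $1/\nu$.
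\end{abstract}

\maketitle

\section{Introduction}

Quantum phase estimation (QPE) \cite{Kitaev} turns a superposition $\sum_j\beta_j\ket{E_j}$ of eigenvectors of a Hermitian matrix into the state $\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j}$, where $\tilde\lambda_j$ estimates the eigenvalue of $\ket{E_j}$. Shao and Liu \cite{SL} studied the same task for the generalized eigenvalue problem (GEP) $Ax=\lambda Bx$. They assume that $B$ is invertible and that $B^{-1}A$ is diagonalizable with real spectrum. They set singular problems aside, and support this choice with an $\Omega(\sqrt n)$ query lower bound for $n\times n$ matrices.

The regular case has advanced considerably since then. Low and Su \cite{QEP} obtained Heisenberg-limited eigenvalue estimation for diagonalizable matrices with real spectra. Dalzell and Su \cite{DS} gave algorithms for oblique eigenprojections with complex spectra. Low \cite{Low} obtained per-oracle query bounds for GEPs with positive definite $B$, a case treated earlier by Parker and Joseph \cite{PJ}. Two recent works admit rectangular matrices. Rajchel-Mieldzio\'c, Pli\'s and Zak \cite{RPZ} scan $\lambda$ for small singular values of $A-\lambda B$, at a cost that grows as the square root of the dimension. Ahammad \cite{Ahammad} transforms the generalized singular values of $(A,B)$, which are different invariants from the eigenvalues. To our knowledge, no algorithm with dimension-independent query complexity was known for general singular pencils.

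Singular pencils describe the zeros and uncontrollable modes of linear systems, as well as under- and overdetermined differential-algebraic equations. Their difficulty is that $A-\lambda B$ has left or right null vectors for \emph{every} $\lambda$, and the true eigenvectors are hidden among these. Classically, one extracts the regular part of the pencil by the staircase algorithm \cite{VD79,DK}, or completes the rank by a perturbation \cite{HMP}. The staircase algorithm computes a chain of nested kernels. Composing quantum subroutines along that chain gives a cost exponential in its length.

In this paper, we give a quantum algorithm that extracts the regular part of an arbitrary pencil, and we determine the query complexity of this task up to a logarithmic factor for every fixed Jordan block size. We then solve the problem of Shao and Liu, still for real semisimple eigenvalues, with no regularity assumption.

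\subsection{Problem setting}

Let $A,B\in\CC^{m\times n}$. We write the pencil in homogeneous form,
\[
L(\xi)=\xi_0A_0+\xi_1A_1,\qquad A_0=A,\quad A_1=-B,\qquad \lambda=\xi_1/\xi_0\in\CC\cup\{\infty\}.
\]
A point $\lambda$ is a \emph{true eigenvalue} if the rank of $L(\xi)$ there is below its maximum over $\xi$. There are canonical orthogonal decompositions $\CC^n=\X_1\oplus\X_2\oplus\X_3$ and $\CC^m=\Y_1\oplus\Y_2\oplus\Y_3$ in which
\begin{equation}\label{schur}
L=\begin{bmatrix}L_{11}&L_{12}&L_{13}\\0&L_{22}&L_{23}\\0&0&L_{33}\end{bmatrix}.
\end{equation}
Here $L_{11}(\xi)$ is surjective and $L_{33}(\xi)$ is injective for all $\xi\ne0$. The \emph{regular part} $L_{22}$ is square with $\det L_{22}\not\equiv0$, and its eigenvalues are the true eigenvalues. The space $\X_1$ is spanned by the spurious null vectors, namely those at points that are not true eigenvalues.

\begin{prob}[Quantum deflation]\label{P1}
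Given block-encodings of $A,B$ and $\delta\in(0,0.1]$, implement $1$-block-encodings of matrices within $\delta$ of the orthogonal projectors onto $\X_1,\X_2,\X_3,\Y_1,\Y_2,\Y_3$.
\end{prob}

At a true eigenvalue, a null vector is meaningful only modulo the spurious ones. As in \cite{LN}, we choose the orthogonal representative. So a \emph{true eigenvector} is a unit vector of $\ker L(\xi)$ that is orthogonal to $\ker L(\xi)\cap\X_1$. Suppose the true eigenvalues are semisimple, and choose a basis of true eigenvectors $\ket{E_j}$ for each of them. Then every state has a unique expansion
\begin{equation}\label{expansion}
\ket\phi=\phi_1+\sum_j\beta_j\ket{E_j}+\phi_3,\qquad\phi_1\in\X_1,\quad\phi_3\in\X_3 .
\end{equation}
Since $\infty$ may be an eigenvalue, we measure errors in the chordal distance $|\lambda-\lambda'|/\sqrt{(1+|\lambda|^2)(1+|\lambda'|^2)}$.

\begin{prob}[Quantum version of the singular GEP]\label{P2}
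Let $\epsilon,\delta\in(0,0.1]$. Suppose the true eigenvalues $\lambda_j$ are semisimple and lie in $\mathbb R\cup\{\infty\}$. We are given block-encodings of $A,B$, a unitary that prepares $\ket\phi$, and a number $0<\nu\le\|\Pi_{\X_2}\ket\phi\|$. With probability at least $2/3$, output a state $\delta$-close to the normalization of
\[
\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j}.
\]
Here $\ket{\tilde\lambda_j}$ is a unit vector that depends only on $\lambda_j$ and is supported on estimates within chordal distance $\epsilon$ of $\lambda_j$.
\end{prob}

If $B$ is invertible, then $\X_2=\CC^n$, we can take $\nu=1$, and this is the problem of \cite{SL}.

An arbitrarily small perturbation can change the form (\ref{schur}), so both problems need a promise. Let $J$ denote a square matrix with ones on the superdiagonal and zeros elsewhere. A \emph{normalized Jordan block} with eigenvalue $a/b$ is
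\begin{equation}\label{jordan}
(a\xi_0-b\xi_1)I+(\bar b\xi_0+\bar a\xi_1)J,\qquad|a|^2+|b|^2=1 .
\end{equation}

\begin{defn}[Conditioning]\label{cond}
The pair $(A,B)$ is $(\kappa,s)$-conditioned if there are invertible matrices $P,Q$ with $\|P\|\|Q\|\le\kappa$ and $PLQ=L_1\oplus L_2\oplus L_3$, where
\begin{itemize}
\item $L_1(\xi)L_1(\xi)^\dag\succeq I$ and $L_3(\xi)^\dag L_3(\xi)\succeq I$ for all unit vectors $\xi$;
\item $L_2$ is a direct sum of normalized Jordan blocks of size at most $s$.
\end{itemize}
The blocks $L_i$ may have no rows or no columns.
\end{defn}

Every pair is $(\kappa,s)$-conditioned for some $\kappa$ and $s$. The algorithms know these two numbers but not $P$ or $Q$. We assume no gap between eigenvalues, and $L_1,L_3$ need not be in canonical form.

\subsection{Our result}

After a common rescaling, we assume exact $1$-block-encodings of $A$ and $B$, so $\|A\|,\|B\|\le1$. A query is a controlled use of one of them or of its inverse. Throughout, $\kappa\ge2$, the integer $s$ is fixed, and implied constants may depend on $s$.

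\begin{thm}[Informal of Theorems \ref{main} and \ref{lower1}]
For $(\kappa,s)$-conditioned pairs of any shape and with any complex spectrum, Problem \ref{P1} can be solved with
\[
O\big(\kappa^{s+2}\sqrt{\log\kappa}\,\log^2(1/\delta)\big)
\]
queries. Every algorithm for this class needs $\Omega(\kappa^{s+2}/\sqrt{\log\kappa})$ queries.
\end{thm}

In particular, the cost for semisimple eigenvalues is cubic in $\kappa$. Corollary \ref{intrinsic} gives a second polynomial bound, which involves only the three diagonal blocks of (\ref{schur}).

\begin{thm}[Informal of Theorems \ref{qgep} and \ref{lower2}]
For $(\kappa,1)$-conditioned pairs with real or infinite true eigenvalues and for constant $\delta$, Problem \ref{P2} can be solved with
\[
\tO(\kappa/\epsilon+\kappa^5/\nu)
\]
queries. For large $\kappa$ and $\nu\le0.01$, every algorithm needs $\Omega(\kappa/\epsilon+\kappa^2/\nu)$ queries.
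\end{thm}

So, up to logarithms, singularity costs an additive term that does not depend on the precision. We do not determine the exact power of $\kappa$ in this term. Our algorithms also do not compute the individual minimal indices of the pencil.

Two comparisons with \cite{SL} are useful. First, suppose $B$ is invertible, the block-encodings have normalizations $\alpha_A,\alpha_B$, the eigenvalues lie in $[-\rho,\rho]$, and the eigenvector matrix $E$ has condition number $\kappa_E$. Put $\alpha=\alpha_A+\rho\alpha_B$. Taking $Q=E$ shows that $(A/\alpha,\rho B/\alpha)$ is $(\alpha\kappa_E\|B^{-1}\|/\rho,1)$-conditioned. For additive error $\epsilon$ in the original eigenvalues, our first term becomes $\kappa_E(\alpha_A+\rho\alpha_B)\|B^{-1}\|/\epsilon$, which is the bound stated in \cite{SL}.

Second, the hard instances of \cite{SL} are $B=\ket x\bra x$ and $A\in\{0,B\}$, with the uniform superposition as input. They have $\kappa=O(1)$ and $\nu=1/\sqrt n$, so our algorithm solves them with $\tO(\sqrt n)$ queries. That lower bound therefore measures the overlap of the input state with the regular part.

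\subsection{Summary of our techniques}

The main task is to project onto $\X_1$. This space is spanned by the coefficients of the polynomial solutions of $L(\xi)f(\xi)=0$. The solutions of a fixed degree form the kernel of a block bidiagonal matrix, which is the classical starting point of Kronecker's theory \cite{Gantmacher}. With the usual norm on coefficients, a direction of $\X_1$ can have weight $2^{-\kappa^2}$ in every solution (Remark \ref{weights}).

We use the Bargmann--Fock norm \cite{Bargmann} instead, in which $\xi_0,\xi_1$ act as creation operators. Their commutation relations give two exact identities, (\ref{id1}) and (\ref{id2}). These show that at degree $O(\kappa^2)$, every direction of $\X_1$ has amplitude $\Omega(\kappa^{-2})$ in the kernel, whatever the dimension. This is the key step. We then combine the kernel test and the amplification in a single matrix, in the manner of span programs \cite{Reichardt}, so that their costs do not simply multiply.

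For the eigenvalues, we keep the idea of \cite{SL} of Fourier transforming the history of $Bx'=iAx$. For a singular pencil this equation may have no solution or infinitely many. Deflation makes the initial state consistent, and we prove that the least-norm solution of a damped discretization selects the true eigenvectors.

For the lower bound, we place about $\kappa^2$ Jordan blocks on a planar grid. We couple them to one singular block so that their effects on the subspaces add coherently, while the perturbations that cause these effects are mutually orthogonal.

\subsection{Organization of the paper}

Section \ref{sec:pre} collects facts on pencils and block-encodings. Section \ref{sec:defl} solves Problem \ref{P1}, and Section \ref{sec:ode} solves Problem \ref{P2}. Section \ref{sec:lower} proves the lower bounds. The appendix contains the error analysis for Section \ref{sec:ode}.

{\bf Notation.} We write $M^+$ for the Moore--Penrose inverse, $\|M\|_F$ for the Frobenius norm, and $\Pi_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$. By $M\succeq M'$ we mean that $M-M'$ is positive semidefinite. A \emph{generalized inverse} of $M$ is any $W$ with $MWM=M$. The symbol $\tO$ hides powers of $\log(\kappa/\epsilon\delta\nu)$. We count queries. The number of other gates per query is polynomial in these logarithms and in the number of qubits of the block-encodings.

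\section{Preliminaries}\label{sec:pre}

\subsection{Singular generalized eigenvalue problem}

Kronecker's theorem \cite[Chapter XII]{Gantmacher} states that every pencil is equivalent, under constant invertible row and column transformations, to a direct sum of three parts. The first is surjective for all $\xi\neq0$, and the third is injective for all $\xi\ne0$. The second is a direct sum of blocks $\xi_0(\zeta I+J)-\xi_1I$ and $\xi_0I+\xi_1J$. The first and third parts can be rescaled to satisfy Definition \ref{cond}, because the unit sphere is compact. The block $\xi_0I+\xi_1J$ is already normalized, and the following fact handles the other blocks.

\begin{fact}\label{normalize}
The block $\xi_0(\zeta I+J)-\xi_1I$ is equivalent to a normalized Jordan block. If $|\zeta|\le1$ and the size is at most $s$, the transformations have norm $O(1)$.
\end{fact}

\begin{proof}
Let $c=\sqrt{1+|\zeta|^2}$, $\ell=(\zeta\xi_0-\xi_1)/c$ and $\ell'=(\xi_0+\bar\zeta\xi_1)/c$. The block equals $c^{-1}(c^2I+\bar\zeta J)(\ell I+\ell'J')$ with $J'=(c^2I+\bar\zeta J)^{-1}J$. The powers of $J'$ applied to the last coordinate vector form a basis in which $J'$ becomes $J$. All these matrices are continuous in $\zeta$, so the bound follows by compactness.
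\end{proof}

Given $P,Q$ as in Definition \ref{cond}, the first block of columns of $Q$ spans $\X_1$, and the first two blocks span $\X_1\oplus\X_2$. The spaces $\Y_i$ arise in the same way from the columns of $P^{-1}$. These are the minimal and maximal reducing subspaces \cite{VD83}, and they do not depend on $P,Q$. We will use two direct consequences.
\begin{itemize}
\item For unit $\xi$, the map $L_{11}(\xi):\X_1\to\Y_1$ has a right inverse of norm at most $\kappa$, obtained from $Q$, $L_1(\xi)^+$ and $P$. Hence
\begin{equation}\label{L11}
L_{11}(\xi)L_{11}(\xi)^\dag\succeq\kappa^{-2}I .
\end{equation}
\item The pair $(A^\dag,B^\dag)$ is also $(\kappa,s)$-conditioned. Its spaces $\X_1,\Y_1$ are the spaces $\Y_3,\X_3$ of $(A,B)$.
\end{itemize}

\begin{fact}\label{wedin}
If $K,K'$ are surjective matrices of the same size, then $\|\Pi_{\ker K}-\Pi_{\ker K'}\|\le\|K^+\|\|K-K'\|$.
\end{fact}

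Indeed, the kernels have equal dimension, so the left side equals $\|K^+K\,\Pi_{\ker K'}\|=\|K^+(K-K')\Pi_{\ker K'}\|$.

\subsection{Block-encoding}

An $\alpha$-block-encoding of $M$ is a unitary whose top left block is $M/\alpha$. Rectangular matrices are padded with zeros. Sums, products and block matrices formed from a constant number of block-encoded matrices can be block-encoded with constant overhead. The same holds for $1$-sparse contractions with efficiently computable entries \cite{GSLW}.

\begin{lem}[Singular value threshold projectors \cite{GSLW}]\label{kernel}
Suppose $M$ has an $O(1)$-block-encoding and $\|M^+\|\le\beta$. Then $O(\beta\log(1/\delta))$ uses of it give a $1$-block-encoding of a matrix within $\delta$ of $\Pi_{\ker M}$, or of $I-\Pi_{\ker M}$. If the encoded matrix is only within $\eta$ of $M$, the error grows by $O(\sqrt\eta)$ per use.
\end{lem}

\begin{lem}[Linear systems \cite{LS}]\label{solver}
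Suppose $M$ has an $O(1)$-block-encoding and $\ket b\in\ran M$. Suppose we know $\beta\ge\|M^+\|$ and $r\ge\beta/\|M^+\ket b\|$. Then a state $\delta$-close to the normalization of $M^+\ket b$ can be prepared with probability at least $0.9$. Up to logarithmic factors, this takes $O(\beta/\delta)$ uses of the block-encoding and $O(r/\delta)$ uses of the unitary that prepares $\ket b$.
\end{lem}

\begin{proof}
For invertible $M$ this is the main result of \cite{LS}, even without the factors $1/\delta$. In general, put $\eta=\delta/4\beta$ and apply that result to
\[
\begin{bmatrix}\eta I&M\\M^\dag&-\eta I\end{bmatrix}y=\begin{bmatrix}b\\0\end{bmatrix}.
\]
The inverse of this matrix has norm at most $1/\eta$. Along a singular value $\sigma\ge1/\beta$ of $M$, the solution differs from $(0,M^+b)$ by the relative amount $\eta/\sqrt{\sigma^2+\eta^2}\le\delta/4$.
\end{proof}

\section{Quantum deflation method for singular GEPs}\label{sec:defl}

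\subsection{Polynomial null vectors}

Let $\PP_k$ be the space of homogeneous polynomials of degree $k$ in $\xi_0,\xi_1$, with orthonormal basis
\[
\ket j=\frac{\xi_0^{k-j}\xi_1^j}{\sqrt{(k-j)!\,j!}},\qquad0\le j\le k .
\]
Equivalently, with the uniform probability measure on the unit sphere of $\CC^2$,
\begin{equation}\label{sphere}
\|f\|^2=(k+1)!\int|f(\xi)|^2\,d\xi .
\end{equation}
So a unitary change of the variables acts unitarily on $\PP_k$. The adjoint of multiplication by $\xi_i$ is $\partial_i=\partial/\partial\xi_i$, and $\partial_j\xi_i=\xi_i\partial_j+\delta_{ij}$. Multiplication by the pencil is the map
\[
\DD_k=\sum_{i=0}^1\xi_i\otimes A_i:\ \PP_k\otimes\CC^n\to\PP_{k+1}\otimes\CC^m .
\]
Let $\Pi_k$ be the projector onto its kernel, and let $H_k=\DD_k\DD_k^\dag$. With $N=k+1$, the normalized matrix is
\begin{equation}\label{D}
D=\frac{\DD_k}{\sqrt N}=\sum_{j=0}^{N-1}\Big(\sqrt{1-\tfrac jN}\,\ket j\bra j\otimes A-\sqrt{\tfrac{j+1}N}\,\ket{j+1}\bra j\otimes B\Big).
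\end{equation}
It has an $O(1)$-block-encoding that uses $O(1)$ queries. To test a vector against all coefficients of a polynomial at once, we use the isometry
\[
Vx=\frac1{\sqrt N}\sum_{j=0}^{N-1}\ket j\ket j\otimes x\ \in\ \CC^N\otimes\PP_k\otimes\CC^n .
\]
We use the same letter when $\CC^n$ is replaced by another space. Operators on $\PP_k\otimes\CC^n$ are extended by the identity on the first register. Then $V^\dag KV=\tr_k(K)/N$, where $\tr_k$ is the partial trace over $\PP_k$.

\subsection{Analysis of the overlap and condition number}

The first lemma uses the reordering of creation and annihilation operators familiar from Quillen's positivity theorem \cite{Quillen}.

\begin{lem}\label{gap}
Let $L$ be any pencil, with no bound on $\|A\|,\|B\|$.
\begin{enumerate}
\item If $L(\xi)L(\xi)^\dag\succeq\mu^2I$ for all unit $\xi$, then $H_k\succeq\big((k+3)\mu^2-\|A\|^2-\|B\|^2\big)I$.
\item If $L(\xi)^\dag L(\xi)\succeq\mu^2I$ for all unit $\xi$, then $\DD_k^\dag\DD_k\succeq(k+2)\mu^2I$.
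\end{enumerate}
\end{lem}

\begin{proof}
The commutation relation gives $H_k=\sum_{i,j}\partial_j\xi_i\otimes A_iA_j^\dag-\sum_iI\otimes A_iA_i^\dag$. By (\ref{sphere}), the quadratic form of the first sum at $f\in\PP_{k+1}\otimes\CC^m$ is
\[
(k+3)!\int\|L(\xi)^\dag f(\xi)\|^2d\xi\ \ge\ (k+3)\mu^2\|f\|^2 .
\]
For the second claim and $f\in\PP_k\otimes\CC^n$, we have $\|\DD_kf\|^2=(k+2)!\int\|L(\xi)f(\xi)\|^2d\xi\ge(k+2)\mu^2\|f\|^2$.
\end{proof}

The next result is the main estimate of the paper. It says that the polynomial null vectors of a robustly surjective pencil cover every direction.

\begin{prop}[Overlap]\label{overlap}
Suppose $\|A\|,\|B\|\le1$, $0<\mu\le1$, and $L(\xi)L(\xi)^\dag\succeq\mu^2I$ for all unit $\xi$. If $N=k+1\ge4/\mu^2$, then for all $x\in\CC^n$ and $y\in\CC^m$,
\begin{equation}\label{ov}
\|x\|\le2N\,\|\Pi_kVx\|,\qquad\|y\|\le\frac N2\sum_{i=0}^1\|\Pi_kVA_i^\dag y\| .
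\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{gap}, both $H_{k-1}$ and $H_k$ are at least $(N\mu^2/2)I$. For $l\in\{k-1,k\}$, put $Y_l=H_l^{-1}\DD_l$. Then $\DD_l^\dag Y_l=I-\Pi_l$ and $Y_l\DD_l^\dag=I$. The commutation relations read
\[
\partial_i\DD_k=\DD_{k-1}\partial_i+A_i,\qquad\partial_i\DD_k^\dag=\DD_{k-1}^\dag\partial_i .
\]
Since $\DD_k\Pi_k=0$, the first relation gives $\DD_{k-1}\partial_i\Pi_k=-A_i\Pi_k$. Using the second,
\[
H_{k-1}\partial_iY_k=\DD_{k-1}\partial_i\DD_k^\dag Y_k=\DD_{k-1}\partial_i(I-\Pi_k)=\DD_{k-1}\partial_i+A_i\Pi_k .
\]
Therefore $\partial_iY_k-Y_{k-1}\partial_i=H_{k-1}^{-1}A_i\Pi_k$, as maps from $\PP_k\otimes\CC^n$ to $\PP_k\otimes\CC^m$.

Define the $m\times n$ matrices $\Theta_i=\tr_k(H_{k-1}^{-1}A_i\Pi_k)$. The operator $\partial_i$ acts only on the polynomial factor, so it can be moved cyclically inside a partial trace. This gives two expressions,
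\[
\Theta_i=\tr_k(\partial_iY_k)-\tr_{k-1}(\partial_iY_{k-1})=\tr_{k+1}(Y_k\partial_i)-\tr_k(Y_{k-1}\partial_i).
\]
Recall that $\DD_l^\dag=\sum_i\partial_i\otimes A_i^\dag$ and $\dim\PP_l=l+1$. Multiply the first expression by $A_i^\dag$ on the left, multiply the second by $A_i^\dag$ on the right, and sum over $i$. We obtain
\begin{align}
\sum_iA_i^\dag\Theta_i&=\tr_k(I-\Pi_k)-\tr_{k-1}(I-\Pi_{k-1})=I-\tr_k\Pi_k+\tr_{k-1}\Pi_{k-1},\label{id1}\\
\sum_i\Theta_iA_i^\dag&=(k+2)I-(k+1)I=I.\label{id2}
\end{align}

On the other hand, $\Theta_i=NV^\dag H_{k-1}^{-1}A_i\Pi_kV$. Hence
\[
\|\Theta_ix\|\le\frac2{\mu^2}\|\Pi_kVx\|\le\frac N2\|\Pi_kVx\| .
\]
Together with (\ref{id2}), this proves the second inequality in (\ref{ov}). For the first, let $x$ be a unit vector and $t=\|\Pi_kVx\|\le1$. We have $x^\dag(\tr_k\Pi_k)x=Nt^2$ and $\tr_{k-1}\Pi_{k-1}\succeq0$. So (\ref{id1}) gives $1\le Nt^2+Nt\le2Nt$.
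\end{proof}

\begin{rem}\label{weights}
The weights in (\ref{D}) matter. Consider the $d\times(d+1)$ pencil whose coefficients $A,B$ are the matrices of $\partial_1/\sqrt d$ and $\partial_0/\sqrt d$ on $\PP_d$. By unitary invariance, its least singular value is $1/\sqrt d$ at every unit $\xi$, so we can take $\kappa=\sqrt d$. Its kernel at $\lambda$ is spanned by $\big(\binom dj^{1/2}\lambda^j\big)_{j=0}^d$. On $|\lambda|=1$, the first coordinate carries the fraction $2^{-d}$ of the squared norm. By Parseval's identity, the same holds in the unweighted coefficient norm for every polynomial null vector of any degree.
\end{rem}

The Jordan blocks give $D$ small nonzero singular values. The next bound exploits the fact that $V$ spreads a vector evenly over $\PP_k$, so little weight falls on them.

\begin{prop}[Generalized inverse]\label{geninv}
Let $(A,B)$ be $(\kappa,s)$-conditioned and $N\ge4\kappa^2$. Then $D$ has a generalized inverse $W$ with
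\[
\|W^\dag V\|\le2\kappa N^{(s-1)/2}\sqrt{1+\ln N}.
\]
\end{prop}

\begin{proof}
The matrix $(I\otimes P)D(I\otimes Q)$ is the direct sum of the matrices (\ref{D}) of $L_1$, $L_3$ and the Jordan blocks. We choose a one-sided inverse $W_b$ of each summand and put $W=(I\otimes Q)(\bigoplus_bW_b)(I\otimes P)$. Since $(I\otimes Q^\dag)V=VQ^\dag$, we have $\|W^\dag V\|\le\kappa\max_b\|W_b^\dag V\|$.

The coefficients of $L_1$ have norm at most $\kappa$. By Lemma \ref{gap}, its summand has a right inverse of norm at most $\sqrt2$, and the summand of $L_3$ has a left inverse of norm at most $1$.

For a block (\ref{jordan}), a unitary change of variables turns the summand into $(\xi_0\otimes I+\xi_1\otimes J)/\sqrt N$. The maps $\xi_0,\xi_1:\PP_k\to\PP_{k+1}$ have singular values $1,\sqrt2,\dots,\sqrt N$. So the left inverse $\xi_0^+$ satisfies $\|\xi_0^+\|_F^2\le1+\ln N$ and $\|\xi_0^+\xi_1\|\le\sqrt N$. Since $J^s=0$, a left inverse of the summand is
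\[
W_b=\sqrt N\sum_{t=0}^{s-1}(-\xi_0^+\xi_1)^t\xi_0^+\otimes J^t .
\]
For any $K:\PP_{k+1}\to\PP_k$ we have $\|(K^\dag\otimes I)Vx\|=\|K\|_F\|x\|/\sqrt N$, and Frobenius norms are unaffected by the change of variables. Thus $\|W_b^\dag V\|\le\sum_{t<s}N^{t/2}\sqrt{1+\ln N}$, which proves the claim.
\end{proof}

We now build one matrix whose kernel identifies the subspace we want. There are two cases:
\[
(\Z,F_0,F_1)=(\X_1,I,I)\qquad\text{or}\qquad(\Z,F_0,F_1)=(\Y_1,A_0^\dag,A_1^\dag).
\]
Let $\widehat Vv=\frac1{\sqrt2}\sum_{i=0}^1\ket i\otimes VF_iv$, and extend operators by the identity on the new qubit. For $w\ge1$, define
\begin{equation}\label{M}
M=\big[\,\widehat V/w,\ -D^\dag\,\big],\qquad\text{that is,}\qquad M(v,y)=\widehat Vv/w-D^\dag y .
\end{equation}

\begin{prop}[Condition number]\label{condM}
Suppose $L_{11}(\xi)L_{11}(\xi)^\dag\succeq\mu^2I$ for all unit $\xi$, where $0<\mu\le1$, and let $N\ge4/\mu^2$. Suppose $D$ has a generalized inverse $W$ with $\|W^\dag V\|\le w$. Let $Z$ be the compression of $\Pi_{\ker M}$ to the variable $v$. Then
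\[
\|M^+\|\le5Nw,\qquad\ker Z=\Z,\qquad\|Z^+\|\le2 .
\]
\end{prop}

\begin{proof}
A polynomial null vector of $L$ takes its values in $\X_1$ away from finitely many $\lambda$, so all its coefficients lie in $\X_1$. Hence $\Pi_k$ is the projector that belongs to the pencil $L_{11}$. If $v\perp\Z$, then $F_iv\perp\X_1$. If $v\in\Z$, we apply Proposition \ref{overlap} to $L_{11}$. This gives
\begin{equation}\label{dich}
\Pi_k\widehat Vv=0\quad(v\perp\Z),\qquad\|\Pi_k\widehat Vv\|\ge\frac{\|v\|}{2N}\quad(v\in\Z).
\end{equation}
Note also that $\ker\Pi_k=\ran D^\dag$, that $D^\dag W^\dag$ is the identity on this space, and that $\|W^\dag\widehat V\|\le w$.

If $M(v,y)=0$, then $\Pi_k\widehat Vv=0$, so $v\perp\Z$ by (\ref{dich}). Thus $Z$ vanishes on $\Z$. Conversely, let $v\perp\Z$ and $y=W^\dag\widehat Vv/w$. Then
\begin{equation}\label{witness}
M(v,y)=0,\qquad\|y\|\le\|v\| .
\end{equation}
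So $v^\dag Zv\ge\|v\|^4/(\|v\|^2+\|y\|^2)\ge\|v\|^2/2$. This proves both claims on $Z$.

For the bound on $M^+$, first note that $\|W^\dag(\ket j\otimes x)\|\le\sqrt Nw\|x\|$ for each $j$. The Cauchy--Schwarz inequality then gives $\|W\|\le Nw$. Now let $h=M(v_0,y_0)$ and $v=\Pi_\Z v_0$. Then $\Pi_kh=\Pi_k\widehat Vv/w$, so $\|v\|\le2Nw\|h\|$ and $\widehat Vv/w-h\in\ran D^\dag$. With $y=W^\dag(\widehat Vv/w-h)$, we get $M(v,y)=h$ and $\|y\|\le\|v\|+Nw\|h\|$. Hence $h$ has a preimage of norm at most $5Nw\|h\|$.
\end{proof}

\subsection{Main result}

\begin{thm}\label{main}
Given $1$-block-encodings of a $(\kappa,s)$-conditioned pair $A,B\in\CC^{m\times n}$, Problem \ref{P1} can be solved with $O(\kappa^{s+2}\sqrt{\log\kappa}\,\log^2(1/\delta))$ queries.
\end{thm}

\begin{proof}
Let $N$ be the power of two in $[4\kappa^2,8\kappa^2)$, and let $w$ be the bound of Proposition \ref{geninv}. By (\ref{L11}), Proposition \ref{condM} applies with $\mu=1/\kappa$. The matrix $M$ has an $O(1)$-block-encoding that uses $O(1)$ queries. By Lemma \ref{kernel}, we can block-encode $\Pi_{\ker M}$, and hence $Z$, to error $\eta$ with $O(Nw\log(1/\eta))$ queries. Applying Lemma \ref{kernel} to $Z$ gives $\Pi_\Z$ or $I-\Pi_\Z$ with $O(\log(1/\delta))$ uses of $Z$. It suffices to take $\eta$ to be a small constant times $\delta^3$. The total cost is $O(Nw\log^2(1/\delta))$, and $Nw=O(\kappa^{s+2}\sqrt{\log\kappa})$.

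This handles $\X_1$ and $\Y_1$. The same procedure for $(A^\dag,B^\dag)$ handles $\Y_3$ and $\X_3$. Finally, $\Pi_{\X_2}=(I-\Pi_{\X_1})(I-\Pi_{\X_3})$, and likewise for $\Y_2$.
\end{proof}

The algorithm is summarized below. The matrices $P,Q,W$ occur only in its analysis.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} Quantum deflation of a singular GEP
\smallskip\hrule\smallskip
\noindent{\bf Input:} Block-encodings of $A,B$, the bounds $\kappa,s$, and the error $\delta$.\\
{\bf Output:} Block-encodings of the projectors onto the spaces $\X_i,\Y_i$ of (\ref{schur}).
\begin{enumerate}
\item Take the power of two $N\in[4\kappa^2,8\kappa^2)$ and set $w=2\kappa N^{(s-1)/2}\sqrt{1+\ln N}$.
\item For each of the two cases, block-encode the matrix $M$ of (\ref{M}).
\item Project onto $\ker M$ and compress to the first variable, which gives $Z$.
\item Project onto $\ker Z$, which gives $\Pi_{\X_1}$ or $\Pi_{\Y_1}$.
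\item Repeat for $(A^\dag,B^\dag)$, and multiply the complementary projectors to get $\Pi_{\X_2},\Pi_{\Y_2}$.
\end{enumerate}
\hrule\medskip

\subsection{Some corollaries}

Multiplying block-encodings gives the regular part itself.

\begin{cor}[Regular part]
Under the assumptions of Theorem \ref{main}, and at the same cost, we can block-encode $A_{\rm reg}=\Pi_{\Y_2}A\Pi_{\X_2}$ and $B_{\rm reg}=\Pi_{\Y_2}B\Pi_{\X_2}$ to error $\delta$.
\end{cor}

If $\infty$ is not a true eigenvalue, then the restriction of $B_{\rm reg}^+A_{\rm reg}$ to $\X_2$ has exactly the true eigenvalues, real or not, with their Jordan structure. This reduces a singular GEP to a standard eigenvalue problem. As another example, for the pencil $[F-\lambda I,\ G]$ of a control system $x'=Fx+Gu$, the space $\Y_1$ is the controllable subspace $\sum_t\ran F^tG$. So Theorem \ref{main} projects onto it whenever this pencil is $(\kappa,s)$-conditioned.

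The next version needs no bound on a transformation that decouples the three parts. Its parameter $\mu$ is the homogeneous form of the distance to uncontrollability \cite{Eising}.

\begin{cor}[Conditioning of the diagonal blocks]\label{intrinsic}
Suppose $L_{11}(\xi)L_{11}(\xi)^\dag\succeq\mu^2I$ and $L_{33}(\xi)^\dag L_{33}(\xi)\succeq\mu^2I$ for all unit $\xi$, where $0<\mu\le1$. Suppose $L_{22}$ is $(\kappa_2,s)$-conditioned with $\kappa_2\ge1$. Then Problem \ref{P1} can be solved with $O(\kappa_2\,\mu^{-s-4}\log^2(1/\delta))$ queries.
\end{cor}

\begin{proof}
Take $N\in[4/\mu^2,8/\mu^2)$. The matrix $D$ inherits the triangular form (\ref{schur}), and its blocks have norm at most $2$. By Lemma \ref{gap}, $D_{11}$ has a right inverse and $D_{33}$ has a left inverse, both of norm $O(1/\mu)$. The formula for $W_b$ in the proof of Proposition \ref{geninv} gives a left inverse of $D_{22}$ of norm $O(\kappa_2N^{s/2})$. Back substitution yields a generalized inverse of $D$ of norm $w=O(\kappa_2N^{s/2}\mu^{-2})$. The same holds for $(A^\dag,B^\dag)$. Now argue as in Theorem \ref{main}.
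\end{proof}

Demmel and K{\aa}gstr\"om \cite{DK} bound the perturbation of reducing subspaces through generalized Sylvester operators. Our analysis gives a bound in terms of $\kappa$ and $s$ alone. The example in Theorem \ref{lower1} shows that it is sharp up to a factor $O(\log\kappa)$.

\begin{cor}[Perturbation bound]
Let two $(\kappa,s)$-conditioned pairs of contractions differ by at most $\eta$ in norm. Then their projectors onto each of the spaces $\X_i,\Y_i$ differ by $O(\kappa^{s+2}\sqrt{\log\kappa}\,\eta)$.
\end{cor}

\begin{proof}
Mark the second pair with primes, and let $v\perp\Z'$ be a unit vector. By (\ref{witness}), there is $(v,y)\in\ker M'$ with $\|y\|\le1$. Its distance to $\ker M$ is $O(\|M^+\|\eta)$, so $\|\Pi_\Z v\|=O(Nw\eta)$. Exchanging the pairs gives the bound for $\X_1,\Y_1$. Adjoints and complements give the other spaces.
\end{proof}

\section{Quantum differential method for the true eigenvalues}\label{sec:ode}

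Running a regular eigenvalue algorithm on $(A_{\rm reg},B_{\rm reg})$ would pay for deflation at every query. To make the cost additive, we deflate only the input state and then work with the original pair. Throughout this section, $(A,B)$ is $(\kappa,1)$-conditioned with true eigenvalues in $\mathbb R\cup\{\infty\}$.

Put $C_0=B-iA$ and $C_1=B+iA$. The trapezoidal rule for $Bx'=iAx$ with step $2$ is $C_0x_{t+1}=C_1x_t$. After multiplying rows of $P$ by phases, the $j$-th entry of $L_2$ is $a_j\xi_0-b_j\xi_1$ with $a_j,b_j$ real. The corresponding column $q_j$ of $Q$ satisfies
\[
C_1q_j=\omega_jC_0q_j,\qquad\omega_j=\frac{b_j+ia_j}{b_j-ia_j}=\frac{1+i\lambda_j}{1-i\lambda_j}.
\]
Under this correspondence, the chordal distance is $|\omega-\omega'|/2$. For $|u|=1$, we have $uC_0-C_1=L(\xi)$ with $\xi=(-i(u+1),1-u)$ and $\|\xi\|=2$.

Replace $\ket\phi$ by the normalization of $\Pi_{\X_2}\ket\phi$. This multiplies all $\beta_j$ in (\ref{expansion}) by the same number. Write
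\[
\ket\phi=\phi'+\sum_j\gamma_jq_j,\qquad\phi'\in\X_1,\qquad\Gamma=\|Q\|\,\|\gamma\| .
\]
Since $\ket\phi\perp\phi'$, we have $\Gamma\ge1$ and $\|\phi'\|\le\Gamma$. Let $\Pi(u)$ be the projector onto $\ker(uC_0-C_1)\cap\X_1$. The target state does not depend on the basis chosen for a repeated eigenvalue, so we may take
\begin{equation}\label{truevec}
\beta_j\ket{E_j}=(I-\Pi(\omega_j))\gamma_jq_j .
\end{equation}

Let $\tau\ge2\kappa$ be a power of two, and set $p=\tau^2$. We use the window and the weighted cyclic shift
\[
g_t=\operatorname{sech}\frac{t+1/2}\tau,\qquad R=\sum_{t=0}^{p-1}\frac{g_{t+1}}{g_t}\,\ket{t+1\bmod p}\bra t .
\]
The forward and backward recurrences and their source term are
\[
K_+=I\otimes C_0-R\otimes C_1,\qquad K_-=I\otimes C_1-R\otimes C_0,\qquad F=g_0\ket0\otimes C_0 .
\]
Let $\psi_\pm$ be the least-norm solutions of $K_\pm\psi_\pm=F\ket\phi$, and put $\psi=\psi_+\oplus\psi_-$. For $|\omega|=1$, define $h_\omega^+=\sum_{t=0}^{p-1}g_t\omega^t\ket t$ and $h_\omega^-=\sum_{t=0}^{p-1}g_t\omega^{-t-1}\ket t$. Then
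\begin{equation}\label{scalar}
(I-\omega R)h^+_\omega=(g_0-g_p\omega^p)\ket0,\qquad(\omega I-R)h^-_\omega=(g_0-g_p\omega^{-p})\ket0 .
\end{equation}
We read the backward index $t$ as the time $-t-1$. Since $g_{-t-1}=g_t$, this gives $h_\omega:=h_\omega^+\oplus h_\omega^-=\sum_{t=-p}^{p-1}g_t\omega^t\ket t$. Its norm is $\Theta(\sqrt\tau)$ and does not depend on $\omega$.

\begin{prop}[Condition number]\label{Kinv}
The equations $K_\pm\psi_\pm=F\ket\phi$ are solvable. The map $K_\pm$ sends $\CC^p\otimes\X_1$ onto $\CC^p\otimes\Y_1$, and its kernel lies in $\CC^p\otimes\X_1$. It has a generalized inverse $W_\pm$ with $\|W_\pm\|=O(\kappa\tau)$ and $\|W_\pm F\|=O(\kappa\sqrt\tau)$, whose restriction to $\CC^p\otimes\Y_1$ has norm at most $\kappa$.
\end{prop}

\begin{proof}
Multiplying by $I\otimes P$ and $I\otimes Q$ splits $K_\pm$ into three blocks. Let $S$ be the unweighted cyclic shift, so that $\|R-S\|\le1/\tau$. With $S$ in place of $R$, the Fourier transform shows that the first block is surjective and the third is injective, with least singular values at least $2$. Restoring $R$ changes them by at most $2\kappa/\tau\le1$. So they have one-sided inverses of norm at most $1$.

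The second block is a direct sum of phases times matrices $I-\omega R$ with $|\omega|=1$. For $0\le t\le t'$ we have $g_{t'}/g_t\le2e^{-(t'-t)/\tau}$. Hence $\|R^d\|\le4e^{-d/\tau}$ for $d\le p$, and $\|(I-\omega R)^{-1}\|\le\sum_{d\ge0}\|R^d\|=O(\tau)$. By (\ref{scalar}), $\|(I-\omega R)^{-1}\ket0\|=O(\sqrt\tau)$.

We assemble $W_\pm$ from these inverses as in Proposition \ref{geninv}. The equations are solvable because $C_0\ket\phi\in\Y_1\oplus\Y_2$.
\end{proof}

The next proposition says that the least-norm solution selects the true eigenvectors. Its proof is in the appendix.

\begin{prop}[Error analysis]\label{error}
Let $\Psi=\sum_j\beta_j\,h_{\omega_j}\otimes\ket{E_j}$. Then
\[
\|\Psi\|=\Omega(\sqrt\tau\,\Gamma/\kappa),\qquad\|\psi-\Psi\|=O(\kappa\Gamma\log\tau).
\]
The inverse Fourier transform on the time register maps $\Psi$ to within $O(\kappa\Gamma\tau e^{-\epsilon\tau})$ of $\|h_1\|\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j}$, with labels $\ket{\tilde\lambda_j}$ as in Problem \ref{P2}.
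\end{prop}

\begin{thm}\label{qgep}
Let $(A,B)$ be a $(\kappa,1)$-conditioned pair with true eigenvalues in $\mathbb R\cup\{\infty\}$, given by $1$-block-encodings. Then Problem \ref{P2} can be solved with
\[
\tO\Big(\frac\kappa{\epsilon\delta}+\frac{\kappa^5}{\delta^3}+\frac{\kappa^5}{\nu\delta}\Big)
\]
queries and $\tO(\kappa^2/\nu\delta)$ uses of the unitary that prepares the input state.
\end{thm}

\begin{proof}
Choose $\tau=\tO(1/\epsilon+\kappa^4/\delta^2)$ so that $\kappa^2\log\tau/\sqrt\tau$ and $\kappa^2\sqrt\tau e^{-\epsilon\tau}$ are both at most a small constant times $\delta$. By Proposition \ref{error}, the normalized inverse Fourier transform of $\psi$ is then within $\delta/4$ of the target state.

To prepare $\psi$, consider the system
\[
\mathcal K\,y=\begin{bmatrix}\ket\phi\\0\\0\end{bmatrix},\qquad
\mathcal K=\begin{bmatrix}\tau^{-1/2}I&0&0\\-F&K_+&0\\-F&0&K_-\end{bmatrix}.
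\]
The scaling of the first row is the block preconditioning of \cite{LS}. The matrix $\mathcal K$ has an $O(1)$-block-encoding that uses $O(1)$ queries. The least-norm solution is $\sqrt\tau\,(\ket\phi,\psi_+,\psi_-)$. Its norm is $\Omega(\tau/\kappa)$, and its first component has relative size $O(\kappa/\sqrt\tau)$, which is a small constant times $\delta$.

Any $(b_0,b_+,b_-)\in\ran\mathcal K$ has the preimage with components $\sqrt\tau\,b_0$ and $W_\pm(b_\pm+\sqrt\tau Fb_0)$. So $\|\mathcal K^+\|=O(\kappa\tau)$ by Proposition \ref{Kinv}. Lemma \ref{solver} therefore applies with $\beta=O(\kappa\tau)$ and $r=O(\kappa^2)$. It uses $\tO(\kappa\tau/\delta)$ queries and $\tO(\kappa^2/\delta)$ preparations of the deflated state.

By Theorem \ref{main} and fixed-point amplitude amplification \cite{GSLW}, one such preparation takes $\tO(\kappa^3/\nu)$ queries and $\tO(1/\nu)$ uses of the input unitary. Its error can be made inverse polynomially small at logarithmic cost. Adding the costs proves the theorem.
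\end{proof}

\section{Lower bounds for singular generalized eigenvalue problems}\label{sec:lower}

For $\|A\|\le1/2$, the block-encoding
\[
\begin{bmatrix}A&(I-AA^\dag)^{1/2}\\(I-A^\dag A)^{1/2}&-A^\dag\end{bmatrix}
\]
is a Lipschitz function of $A$, with an absolute constant. By the hybrid argument \cite{BBBV}, if two pairs differ by $\eta$ and require outputs at constant distance, then $\Omega(1/\eta)$ queries are needed. The pencils below have coefficients of norm at most $2$. We divide them by $4$, which changes $\kappa$ by a constant factor.

\begin{thm}\label{lower1}
Fix $s\ge1$ and let $\kappa$ be sufficiently large. Every algorithm that solves Problem \ref{P1} for all $(\kappa,s)$-conditioned pairs with $m,n=O(\kappa^2)$ makes $\Omega(\kappa^{s+2}/\sqrt{\log\kappa})$ queries.
\end{thm}

\begin{proof}
Let $q\ge3$ be an integer. Let $\zeta_j$ run over the $q^2$ grid points $(a+ib)/4q$ with integers $0\le a,b<q$, so $|\zeta_j|\le1/2$. We write vectors as $f=(f_j)_j$ with $f_j=(f_{j,1},\dots,f_{j,s})\in\CC^s$. Define
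\[
\Lambda=\bigoplus_j(\zeta_jI+J),\qquad\Lambda_q=\bigoplus_j(\zeta_jI+J/q),\qquad\Delta=\bigoplus_j{\rm diag}(q^{1-s},\dots,q^{-1},1).
\]
Then $\Lambda_q\Delta=\Delta\Lambda$ and $\|\Lambda_q\|\le1$. Let $\pi f=(f_{j,1})_j$. Let $G\succeq I$ be the positive definite matrix determined by
\begin{equation}\label{G}
\|Gf\|^2=\|f\|^2+\frac1{\ln q}\sum_{t\ge0}\Big|\sum_j\zeta_j^{\,t}f_{j,s}\Big|^2 .
\end{equation}
Finally, put
\[
T=G\Lambda_qG^{-1},\qquad C=\pi G^{-1}/q,\qquad X=G\Delta/\|G\Delta\| .
\]
Replacing $f$ by $\Lambda_qf$ shifts the index $t$ in (\ref{G}), so $\|T\|\le1$. Also $TX=X\Lambda$ and $\|X\|=1$. The unit vector with $f_{j,s}=1/q$ for all $j$ shows that $\|G\Delta\|\ge q/\sqrt{\ln q}$. Hence
\begin{equation}\label{CX}
\|CX\|=q^{-s}/\|G\Delta\|\le q^{-s-1}\sqrt{\ln q}.
\end{equation}

We claim that for all $z\in\CC$ and all $x$,
\begin{equation}\label{hautus}
\|x\|^2\le O(q^2)\big(\|(T-z)x\|^2+\|Cx\|^2\big).
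\end{equation}
Write $x=Gf$, $u_j=q(\zeta_j-z)$, $d_j=1+|u_j|$ and $y_j=(u_jI+J)f_j$. If $|u_j|\ge2$, then $\|y_j\|\ge d_j\|f_j\|/3$. If $|u_j|<2$, the recurrence $f_{j,t+1}=y_{j,t}-u_jf_{j,t}$ bounds $f_j$ in terms of $y_j$ and $f_{j,1}$. In both cases,
\[
d_j\|f_j\|=O(\|y_j\|+|f_{j,1}|).
\]
At most $O(r^2)$ grid points have $d_j\le r$, so $\sum_jd_j^{-2}=O(\ln q)$. By the Cauchy--Schwarz inequality, the $t$-th square in (\ref{G}) is at most $4^{-t}O(\ln q)\sum_jd_j^2\|f_j\|^2$. Therefore $\|x\|^2=O(\|y\|^2+\|\pi f\|^2)$. Since $G\succeq I$, we have $\|y\|\le q\|(T-z)x\|$. Also $\|\pi f\|=q\|Cx\|$. This proves (\ref{hautus}).

Now consider the two pencils
\[
L=\begin{bmatrix}(\xi_0\Lambda-\xi_1I)/q&0\\0&\xi_0T-\xi_1I\\0&\xi_0C\end{bmatrix},\qquad
L'=\begin{bmatrix}(\xi_0\Lambda-\xi_1I)/q&0\\0&\xi_0T-\xi_1I\\-\xi_0CX/q&\xi_0C\end{bmatrix}.
\]
For unit $\xi$, the second block column has least singular value $\Omega(1/q)$. This follows from (\ref{hautus}) if $|\xi_1|\le2|\xi_0|$, and from $\|T\|\le1$ otherwise. Together with Fact \ref{normalize}, this shows that $L$ is $(O(q),s)$-conditioned.

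Since $TX=X\Lambda$, we obtain $L'$ from $L$ by two operations. We add $X$ times the first block row to the second, and we subtract the second block column times $X/q$ from the first. So $L'$ is also $(O(q),s)$-conditioned. The space $\Y_2$ equals $\{(f,0,0)\}$ for $L$ and $\{(f,Xf,0)\}$ for $L'$. As $\|X\|=1$, the two projectors are at distance at least $1/\sqrt2$. By (\ref{CX}), the two pairs differ by at most $q^{-s-2}\sqrt{\ln q}$. Taking $q=\Theta(\kappa)$ completes the proof.
\end{proof}

These instances have non-real eigenvalues. We do not know whether the exponent $s+2$ remains optimal under the further promise of a real spectrum.

\begin{thm}\label{lower2}
Let $\kappa$ be sufficiently large and $\nu\le0.01$. Every algorithm that solves Problem \ref{P2} for all $(\kappa,1)$-conditioned pairs with real or infinite true eigenvalues makes $\Omega(\kappa/\epsilon+\kappa^2/\nu)$ queries.
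\end{thm}

\begin{proof}
Let $\mu=\Theta(1/\kappa)$. The $1\times1$ pairs $(0,\mu)$ and $(3\epsilon\mu,\mu)$ have eigenvalues at chordal distance greater than $2\epsilon$. This gives the first term.

For the second term and $0\le c\le1$, consider
\[
L_c=\begin{bmatrix}-\xi_1&\mu\xi_0&0&0\\0&c\mu^2\xi_0&-\mu\xi_1&0\\0&0&0&\xi_0\end{bmatrix}.
\]
Subtracting $c\mu$ times the first row from the second, and then adding $c$ times the third column to the first, removes $c$. So $L_c$ is $(O(1/\mu),1)$-conditioned. Its space $\X_1$ is spanned by $e_1+ce_3$ and $e_2$. Its true eigenvalues are $0$ and $\infty$, with true eigenvectors proportional to $e_3-ce_1$ and $e_4$.

Take $\ket\phi=\sqrt{1-\nu^2}\,e_1+\nu e_4$. For $c=0$, the target state contains only the label of $\infty$. For $c=10\nu$, the label of $0$ has probability at least $0.98$. So measuring the label distinguishes the two pairs with constant bias, although they differ by only $10\nu\mu^2$.
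\end{proof}

\appendix

\section{Error analysis}

In this appendix, we prove Proposition \ref{error}. By (\ref{L11}), the restriction of $uC_0-C_1$ to a map $\X_1\to\Y_1$ has a right inverse of norm at most $\kappa/2$ when $|u|=1$. So Fact \ref{wedin} gives
\begin{equation}\label{lip}
\|\Pi(u)-\Pi(u')\|\le\kappa|u-u'| .
\end{equation}
We also need a bound on sums over eigenvectors that does not depend on their number. Let $\Phi$ be a matrix function on the unit circle with total variation ${\rm Var}\,\Phi$. Order the $\omega_j$ around the circle, starting from any point $u$. Every partial sum of $\sum_jc_jq_j$ has norm at most $\|Q\|\|c\|$. So summation by parts gives
\begin{equation}\label{abel}
\Big\|\sum_j\Phi(\omega_j)c_jq_j\Big\|\le\big(\|\Phi(u)\|+{\rm Var}\,\Phi\big)\|Q\|\,\|c\| .
\end{equation}

{\bf The norm of $\Psi$.} The second block row of $PC_0$ has norm at most $2\|P\|$. It annihilates $\X_1$ and maps the $q_j$ to orthonormal vectors. Applying it to $\Psi$ and using (\ref{truevec}), we get
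\[
\|\Psi\|\ge\frac{\|h_1\|\,\|\gamma\|}{2\|P\|}=\Omega(\sqrt\tau\,\Gamma/\kappa).
\]

{\bf The least-norm solution.} Consider the forward part, and let $e=\sum_jh^+_{\omega_j}\otimes\gamma_jq_j$. Then $\|e\|=O(\sqrt\tau\,\Gamma)$. The particular solution $W_+F\ket\phi$ differs from $e$ by two terms. The term from $\phi'$ has norm at most $2\kappa\Gamma$, by Proposition \ref{Kinv}. The term from $g_p$ in (\ref{scalar}) has norm $O(e^{-\tau}\sqrt\tau\,\Gamma)$. Hence
\[
\psi_+=(I-\Pi_{\ker K_+})W_+F\ket\phi=(I-\Pi_{\ker K_+})e+O(\kappa\Gamma).
\]
For $u^p=1$, let $\ket{\hat u}=p^{-1/2}\sum_{t=0}^{p-1}u^t\ket t$, so that $S\ket{\hat u}=\bar u\ket{\hat u}$. If $R$ is replaced by $S$, the kernel of $K_+$ inside $\CC^p\otimes\X_1$ has the projector $\Pi_S=\sum_u\ket{\hat u}\bra{\hat u}\otimes\Pi(u)$. By Fact \ref{wedin}, $\|\Pi_{\ker K_+}-\Pi_S\|\le\kappa/\tau$. Thus $\psi_+=(I-\Pi_S)e+O(\kappa\Gamma)$.

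Let $\hat g(\theta)=\sum_{t=0}^{p-1}g_te^{it\theta}$. By (\ref{truevec}), the difference between $(I-\Pi_S)e$ and the forward part of $\Psi$ is
\begin{equation}\label{diff}
\frac1{\sqrt p}\sum_u\ket{\hat u}\otimes\sum_j\Phi_u(\omega_j)\gamma_jq_j,\qquad
\Phi_u(ue^{i\theta})=\hat g(\theta)\big(\Pi(ue^{i\theta})-\Pi(u)\big).
\end{equation}
Extend the sequences $g_t$ and $tg_t$ by zero outside $0\le t<p$. Their sums are $O(\tau)$ and $O(\tau^2)$. The first differences of $g_t$ and the second differences of $tg_t$ have $\ell_1$-norm $O(1)$. So for $|\theta|\le\pi$,
\[
|\hat g(\theta)|=O(\min\{\tau,|\theta|^{-1}\}),\qquad|\hat g'(\theta)|=O(\min\{\tau^2,\theta^{-2}\}).
\]
We have $\Phi_u(u)=0$, and (\ref{lip}) gives
\[
{\rm Var}\,\Phi_u\le\kappa\int_{-\pi}^\pi\big(|\hat g(\theta)|+|\theta|\,|\hat g'(\theta)|\big)d\theta=O(\kappa\log\tau).
\]
By (\ref{abel}), the vector (\ref{diff}) has norm $O(\kappa\Gamma\log\tau)$.

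For the backward part, we use the basis $p^{-1/2}\sum_tu^{-t-1}\ket t$. On it, $S$ acts as $u$, and the kernel projector is again $\Pi(u)$. The same computation applies with $\hat g(\theta)$ replaced by $e^{-i\theta}\hat g(-\theta)$, which satisfies the same bounds. This proves $\|\psi-\Psi\|=O(\kappa\Gamma\log\tau)$.

{\bf The labels.} Index the Fourier basis of the full time register by the points $u$ with $u^{2p}=1$, and read $u$ as the estimate $\tan(\frac12\arg u)$. The amplitude of $h_\omega$ at $u$ is $(2p)^{-1/2}\sum_{t=-p}^{p-1}g_te^{it\theta}$, where $\omega=ue^{i\theta}$ and $|\theta|\le\pi$. The Fourier transform of $\operatorname{sech}(x/\tau)$ is $\pi\tau\operatorname{sech}(\pi\tau\theta/2)$. By Poisson summation, the sum over all integers $t$ is $O(\tau e^{-\tau|\theta|})$. The omitted terms contribute $O(\tau e^{-\tau})$. So the part of $h_\omega$ on the points with $|u-\omega|>2\epsilon$ has norm $O(\tau e^{-\epsilon\tau})$.

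Define $\ket{\tilde\lambda_j}$ by deleting this part from the inverse Fourier transform of $h_{\omega_j}$ and normalizing. The transform then differs from $\|h_1\|\ket{\tilde\lambda_j}$ by a vector $r_j$ of norm $O(\tau e^{-\epsilon\tau})$. For each $u$, apply (\ref{abel}) with $\Phi=I-\Pi$ and $c_j=r_j(u)\gamma_j$. Summing the squares over $u$ gives
\[
\Big\|\sum_j\beta_j\,r_j\otimes\ket{E_j}\Big\|\le(1+2\pi\kappa)\,\Gamma\max_j\|r_j\|=O(\kappa\Gamma\tau e^{-\epsilon\tau}).
\]
This completes the proof. \qed

\end{document}
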